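# Expressible inspections of simple processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal uses a computable test to inspect rational-valued forecasts of outcomes from a finite set. Hu and Shmaya (2013) constructed a test that rarely rejects a true expert and that no computable strategy can manipulate. This paper determines how much computing power manipulation requires, and on which computable lists of processes a computable false expert can be caught. For every $\epsilon\in(0,1)$, there is one test that rejects true experts with probability less than $\epsilon$ and defeats every probabilistic algorithm whose oracle is not of PA degree. Such an algorithm passes with arbitrarily small probability on some i.i.d. coin with rational bias, and with probability zero on a residual set of coins. It also passes with arbitrarily small probability on some sequence in which an event occurs exactly once. Conversely, any oracle of PA degree manipulates every computable test that rarely rejects true experts. On a computable list of processes, the best passing probability that an algorithm without an oracle can guarantee against this test lies between $(1-\epsilon)(1-c)$ and $1-c$, where $c$ is an index of the statistical separation of the list.

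**Keywords.** Expert testing, computability, PA degrees, prequential tests.

**JEL classification.** C44, D81, D83.

## 1. Introduction

A principal who buys probabilistic forecasts would like to know whether the forecaster understands the process. She can write a test into their contract. The test should rarely reject a true expert, who reports the correct conditional probabilities. It should also prevent a false expert, who knows only the test, from assuring himself of passing. These goals conflict if the test uses only the forecasts actually made and rejects at a finite date. Whenever such a test accepts the truth, some randomized strategy is likely to pass it on every realization (Sandroni 2003, Olszewski and Sandroni 2008, Shmaya 2008).

The strategy may, however, be impossible to carry out. Following work on computational complexity by Fortnow and Vohra (2009), Hu and Shmaya (2013) studied *expressible* tests, those that an algorithm can administer. Their main theorem gives an expressible test that accepts the truth and on which every computable strategy is likely to fail for some computable process. They also showed that access to the halting problem suffices to manipulate any expressible test that accepts the truth.

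Two questions remain. The first concerns the experts: many oracles lie between the computable sets and the halting problem, or are incomparable with the latter. The second concerns the processes. The process that defeats a strategy in their proof begins with a sequence selected for that purpose. An expert might hope to be safe if he knows that the data come from a simple model, such as repeated tosses of a coin whose bias he can learn.

The first result here shows that this knowledge does not protect him. A single expressible test defeats every probabilistic algorithm whose oracle is not of *PA degree*, that is, cannot compute a complete consistent extension of Peano arithmetic. The algorithm need not always halt, although an expert who stops forecasting does not pass. However small the interval known to contain the bias, his passing probability comes arbitrarily close to zero on coins with rational bias in that interval. It equals zero on a residual set of coins. He is also defeated when the only unknown is the date of a single event. The second result shows that the restriction on the oracle is exact: a PA degree suffices for manipulation on all processes at once.

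The third result treats any computable list of processes, for experts without an oracle. An index $c\in[0,1]$ of the list determines the passing probability that a false expert can guarantee. It is $1-c$, up to a factor that accounts for the error level of the test. In particular, the theorem of Hu and Shmaya survives restriction to the list if and only if $c=1$.

The closest results on oracles come from algorithmic randomness. Day and Miller (2013) identified PA degrees as the oracles that compute *neutral measures*, for which all sequences are random. Greenberg, Miller, and Nies (2021) proved that a martingale majorizing the optimal lower semicomputable supermartingale requires a PA degree. With a likelihood-ratio test, their theorem shows that a PA degree is needed by an everywhere-defined strategy that must pass on *all* realizations. The contribution here is that it is still needed on very small families of processes, and by randomized algorithms that may fail to halt. The single-event result contrasts with another theorem of Greenberg, Miller, and Nies, by which dominating all lower semicomputable distributions on dates does *not* require a PA degree. Gács (2005) had shown that no neutral measure on the compactified natural numbers is semicomputable. V'yugin (2008) studied calibration failures of partial randomized forecasters.

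Restricted families of processes also have a history in expert testing. Sandroni and Shmaya (2014) give a nonmanipulable test for exchangeable processes, and Pomatto (2021) characterizes testable families. Their tests need to accept the truth only within the family. The test below accepts every true expert with rational forecasts, including on processes outside the family, and rejects at finite dates. Failure on topologically large sets appears in Dekel and Feinberg (2006) and Olszewski and Sandroni (2009), for tests that see counterfactual forecasts, and in Belot (2013), for deterministic calibration.

## 2. Tests and families of processes

Outcomes lie in a finite set $S$ containing $0$ and $1$. In each period $n=0,1,\dots$, the expert announces a forecast $p_n$ from the set $\Delta_a(S)$ of rational probability vectors, and then $s_n$ is observed. A *history* of length $n$ is a sequence $(p_0,s_0,\dots,p_{n-1},s_{n-1})$. A *test* is a set $T$ of histories. It rejects a play if some initial segment of the play belongs to $T$.

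A *law* is a probability measure $\mu$ on $S^{\mathbb N}$. For $x\in S^n$, write $\mu[x]$ for the probability that the outcomes begin with $x$. An event has *finite horizon* if it depends on finitely many outcomes, and it is then identified with a subset of $S^n$ for a suitable $n$. Laws carry the topology of convergence of the numbers $\mu[x]$.

An *admissible process* is given by a rule $\pi:S^{<\mathbb N}\to\Delta_a(S)$, not necessarily computable, that specifies the distribution of the next outcome. The true expert announces these distributions. Define
$$\operatorname{size}(T)=\sup_\pi\ \mathbb P(T\text{ rejects the true expert under }\pi).$$
The requirement of Hu and Shmaya that $T$ not reject admissible truth with probability $1-\epsilon$ follows from $\operatorname{size}(T)<\epsilon$, and it implies $\operatorname{size}(T)\le\epsilon$.

**Definition 1.** The *index* of a nonempty set $\mathcal P$ of laws is
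$$c(\mathcal P)=\inf_{k\ge1}\ \sup\ \min_{1\le i\le k}\mu_i(U_i),$$
where the supremum is over $\mu_1,\dots,\mu_k\in\mathcal P$, not necessarily distinct, and pairwise disjoint finite-horizon events $U_1,\dots,U_k$. The set $\mathcal P$ is *rich* if each of its nonempty relatively open subsets has index $1$.

The index is a version of the classical modulus of uniform integrability. Finite sets have index $0$.

**Example 1 (Coins).** Finitely many mutually singular laws can be separated, with arbitrarily small error, by disjoint finite-horizon events. Hence a set of mutually singular laws without isolated points is rich. Examples are the i.i.d. laws with rational marginals, the stationary Markov chains with positive rational transition probabilities, and the eventually constant deterministic sequences. ♢

**Example 2 (A single event).** Let $\zeta_n$ be concentrated on $0^n10^\infty$. The set $\{\zeta_n:n\ge0\}$ has index $1$. Its points are isolated, so it is not rich. ♢

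**Example 3 (An intermediate index).** Fix $c\in[0,1]$. Consider the laws under which, with probability $1-c$, a fair coin is tossed forever, and otherwise a coin with a given rational bias is tossed forever. As the bias varies, these laws form a set of index $c$. ♢

## 3. Expressible tests and algorithmic experts

### 3.1 Preliminaries on computability

Let $\varphi_0,\varphi_1,\dots$ be a standard listing of the partial computable functions. A set is *c.e.* if an algorithm enumerates it. A real-valued function is *lower semicomputable* if an algorithm approximates its values from below.

An oracle $A$ has *PA degree* if it computes a branch of every infinite decidable tree with computably bounded branching. This is equivalent to the description in the introduction. The halting problem has PA degree, and so do some low sets, which are strictly weaker. The computable sets, the incomplete c.e. sets, and almost all sets do not (Jockusch and Soare 1972; see Downey and Hirschfeldt 2010). Two further results are needed.

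**Fact 1** (Jockusch 1989). *Let $k\ge2$. If $A$ computes a function $g:\mathbb N\to\{1,\dots,k\}$ such that $g(e)\ne\varphi_e(e)$ whenever the latter is defined, then $A$ has PA degree.*

**Fact 2** (Greenberg, Miller, and Nies 2021, Theorem 3.2). *Some oracle not of PA degree computes a positive, rational-valued, summable function $u_0$ on $\mathbb N$ such that every nonnegative, summable, lower semicomputable function is at most a constant multiple of $u_0$.*

The cited theorem gives a function $\kappa$, not of PA degree, that is bounded above by prefix-free complexity and satisfies $\sum_j2^{-\kappa(j)}<\infty$. Fact 2 follows with $u_0=2^{-\kappa}$ by the coding theorem. It is used only for Proposition 1.

### 3.2 Experts and paradigms

A test is *expressible* if it is decidable. An *admissible strategy* assigns to each history a finitely supported distribution, with rational weights, over $\Delta_a(S)$. These are the definitions of Hu and Shmaya. The negative results below allow a wider class of experts.

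**Definition 2.** An *$A$-expert* is a machine $F$ with oracle $A$ and an infinite tape $r$ of fair random bits, independent of the outcomes. Given the past outcomes $x$, it either delivers a forecast $F(r,x)\in\Delta_a(S)$ or runs forever. It *passes* $T$ if it delivers a forecast in every period and $T$ does not reject the play. The probability of passing under the law $\mu$ is denoted by $\Pi(T,F,\mu)$.

The same tape serves in all periods, so the machine can recall its past forecasts. Every admissible strategy computable from $A$ is implemented by an $A$-expert.

**Definition 3.** A *paradigm* is a set $\{\mu_0,\mu_1,\dots\}$ of laws such that $\mu_i[x]$ is a rational number computable from $(i,x)$.

Every member of a paradigm is the law of a computable admissible process. The families in Examples 1 and 2 are paradigms, as is that of Example 3 for rational $c$.

## 4. Results

For each $\epsilon\in(0,1)$, Lemma 1 below constructs an expressible test $T_\epsilon$ with $\operatorname{size}(T_\epsilon)<\epsilon$. It depends on neither the oracle nor the paradigm. By Remark 4 of Hu and Shmaya, it can be replaced by an equivalent test that runs in polynomial time.

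**Theorem 1.** *Let $A$ be an oracle that is not of PA degree, and let $F$ be an $A$-expert.*

*(a) If $\mathcal P$ is a rich paradigm and $\mathcal O\subseteq\mathcal P$ is nonempty and relatively open, then*
$$\inf_{\mu\in\mathcal O}\Pi(T_\epsilon,F,\mu)=0.$$
*Moreover, $\Pi(T_\epsilon,F,\mu)=0$ on a residual subset of the closure of $\mathcal P$.*

*(b) For the single-event laws, $\inf_n\Pi(T_\epsilon,F,\zeta_n)=0$.*

With $A$ computable, either part implies Theorem 1 of Hu and Shmaya. Applied to coins, part (a) gives the statements in the introduction. Since there are countably many $A$-experts, one residual set of coins defeats all of them with probability one.

**Sketch of the proof of Theorem 1.** In part (a), an initial sample identifies a question $e$, and a further sample identifies one of $k$ answers. The test rejects if the answer is $\varphi_e(e)$ and the expert found the further sample very surprising. He cannot make all $k$ answers unsurprising. If he nevertheless passes, any answer that he neglects must differ from $\varphi_e(e)$. The number $k$ does not grow with $e$, so Fact 1 applies.

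In part (b), the answers are dates, and the expert reveals their probabilities one at a time. He could try to make each date much likelier than the preceding ones. The test therefore repeats each question many times and compares cumulative probabilities, which cannot double often. □

**Remark 1.** The infimum in part (a) need not be attained. An expert who draws $i$ with probability $2^{-i-1}$ and forecasts according to $\mu_i$ passes with positive probability on every member of $\mathcal P$. Nor can the residual set be given full Lebesgue measure. A Bayesian with a uniform prior on the bias of a coin passes with average probability greater than $1-\epsilon$.

The next theorem shows that Theorem 1 holds for no other oracle.

**Theorem 2.** *Let $A$ have PA degree, let $T$ be an expressible test of size at most $\epsilon$, and let $\delta>0$. Some admissible strategy computable from $A$ passes $T$ with probability at least $1-\epsilon-\delta$ under every law.*

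This refines Theorem 2 of Hu and Shmaya and uses their idea of a tree of strategies. Together, Theorems 1 and 2 give a dichotomy on every rich paradigm and on the single-event paradigm. An oracle either lets the false expert do almost as well as a true expert is guaranteed to do, or it guarantees him no positive chance of passing $T_\epsilon$.

For experts without an oracle, every paradigm can be treated.

**Theorem 3.** *Let $\mathcal P$ be a paradigm with index $c$, and let $\epsilon\in(0,1)$.*

*(a) Every expert $F$ without an oracle satisfies $\inf_{\mu\in\mathcal P}\Pi(T_\epsilon,F,\mu)\le1-c$.*

*(b) For every test $T$ of size at most $\epsilon$, expressible or not, and every $\delta>0$, some computable admissible strategy passes $T$ with probability at least $(1-\epsilon)(1-c)-\delta$ under every $\mu\in\mathcal P$.*

**Sketch of the proof of Theorem 3.** For part (a), take many laws that put probability nearly $c$ or more on disjoint events. The test demands a minimal likelihood on all these events, and then successively higher likelihoods on fewer of them. Meeting each demand uses up a fixed fraction of the expert's random tapes. For part (b), each law has a part of mass nearly $1-c$ or more whose density is bounded relative to one computable law. Bounded densities form a weakly compact set, and a minimax argument produces a finite mixture of computable forecasters. □

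**Corollary 1.** *Theorem 1 of Hu and Shmaya remains true when the process that defeats the false expert must belong to a paradigm $\mathcal P$ if and only if $c(\mathcal P)=1$. The first conclusion of Theorem 1(a) holds for a paradigm $\mathcal P$, for all computable strategies and all nonempty relatively open $\mathcal O$, if and only if $\mathcal P$ is rich.*

The first assertion follows directly from Theorem 3. For necessity in the second, an open set of index less than $1$ contains a nonempty basic open set. That set is itself a paradigm of index less than $1$, so Theorem 3(b) applies to it.

One might expect Theorem 3(a) to hold for all oracles that are not of PA degree. It does not.

**Proposition 1.** *There are a paradigm $\mathcal P$ of index $1$ and an oracle $A$ not of PA degree with the following property. For every rational $\beta\in(0,1/7)$ and every expressible test of size at most $\beta^4$, some admissible strategy computable from $A$ passes with probability at least $1-7\beta$ under every $\mu\in\mathcal P$.*

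Thus the required oracle depends on more than the index. This paper does not determine it for every paradigm.

## 5. Proofs

### 5.1 The test

**Notation.** If the outcomes in a history begin with $xz$, let $\rho(z\mid x)$ be the product of the probabilities that its forecasts assigned to the successive outcomes in $z$. Write $\rho(z)$ when $x$ is empty. For an expert with tape $r$, denote the corresponding product by $\rho_r(z\mid x)$, and set it to zero if a required forecast is missing. Filling in missing forecasts arbitrarily shows that
$$\sum_{z\in S^j}\rho_r(z\mid x)\le1. \tag{1}$$

The following observation will be used repeatedly. Under a member of a paradigm, the probability that an $A$-expert produces a history in a given decidable set of histories of length $N$ is lower semicomputable from $A$, uniformly in these data. Indeed, each halting computation reads only finitely many random bits.

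Call a uniformly c.e. sequence $(W_m)_{m\ge0}$ of tests a *scheme* if $\operatorname{size}(W_m)\le2^{-m}$ for all $m$. The next lemma adapts Martin-Löf's construction of a universal test; see Vovk and Shen (2010) for universal prequential tests.

**Lemma 1.** *For every $\epsilon\in(0,1)$, there is an expressible test $T_\epsilon$ of size less than $\epsilon$ with the following property. For every scheme $(W_m)$, there is an $m$ such that $T_\epsilon$ rejects every infinite play that $W_m$ rejects.*

In this case say that $T_\epsilon$ *absorbs* $W_m$.

**Proof.** Size is countably subadditive, and the size of a test is the supremum of the sizes of its finite subsets. The size of a finite test $W$ is a computable rational number. To see this, note that the rejection probability under $\pi$ depends only on which forecast occurring in $W$, if any, is announced at each of finitely many outcome sequences. There are finitely many cases to compare.

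List effectively all uniformly c.e. sequences $(W^j_m)_m$, $j\ge0$, and choose $d$ with $2^{-d}<\epsilon$. For each $j$, enumerate $W^j_{j+d+1}$, stopping permanently before any element that would raise its size above $2^{-j-d-1}$. The union $W$ of the resulting sets is c.e. and has size at most $2^{-d}$. If the $j$th sequence is a scheme, its enumeration is never stopped.

Let $T_\epsilon$ consist of the histories of length $n$ having an initial segment that enters $W$ within $n$ steps, for all $n$. This set is decidable and rejects the same infinite plays as $W$. □

### 5.2 Proof of Theorem 1

Both parts end by constructing a function as in Fact 1. This route to PA degrees follows its use for compression functions by Kjos-Hanssen, Merkle, and Stephan (2011). The treatment of nonhalting computations is in the spirit of Sacks's majority-vote argument (see Downey and Hirschfeldt 2010).

**Proof of part (a).** Write $\Pi(\mu)=\Pi(T_\epsilon,F,\mu)$. Let $\Pi_n(\mu)$ be the probability that the first $n$ forecasts are delivered and there is no rejection in the first $n$ periods. Each $\Pi_n$ is continuous, and $\Pi_n\downarrow\Pi$.

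Suppose that $\alpha=\inf_{\mathcal O}\Pi>0$, and fix a rational $\eta\in(0,\alpha/7)$. There are $\mu^*\in\mathcal O$ and $n^*$ with $\Pi_{n^*}(\mu^*)<\alpha+\eta$. Replace $\mathcal O$ by a small basic neighborhood of $\mu^*$ in $\mathcal P$, defined by finitely many strict rational inequalities. Membership of $\mu_i$ in $\mathcal O$ is then decidable, and
$$\alpha\le\Pi(\mu)\le\Pi_n(\mu)<\alpha+\eta\qquad(\mu\in\mathcal O,\ n\ge n^*). \tag{2}$$

*Step 1: Questions.* We compute disjoint finite-horizon events $C_0,C_1,\dots$ and laws $\nu_e\in\mathcal O$ with $\nu_e(C_e)>1-\eta$. Put $D_e=\bigcup_{j<e}C_j$. The induction hypothesis is that some member of $\mathcal O$ gives $D_e$ probability less than $\eta$.

For some $\gamma>0$, the relatively open set $\{\mu\in\mathcal O:\mu(D_e)<\eta-\gamma\}$ is then nonempty. By richness, it contains laws $\nu',\nu''$ that give probability greater than $1-\gamma$ to disjoint finite-horizon events $U',U''$, respectively. The event $C=U'\setminus D_e$ satisfies
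$$C\cap D_e=\varnothing,\qquad \nu'(C)>1-\eta,\qquad \nu''(D_e\cup C)<\eta.$$
These conditions are decidable, so a search over $\nu',\nu''\in\mathcal O$ and finite-horizon events $C$ finds a triple satisfying them. Set $C_e=C$ and $\nu_e=\nu'$, and let $n_e$ be such that $C_e\subseteq S^{n_e}$.

*Step 2: Answers.* Given $m$, put $a=2^{-m}$ and $k=\lceil1/(a\eta)\rceil$. For each $e$, find $N_e\ge\max(n_e,n^*)$, laws $\mu_{e,1},\dots,\mu_{e,k}\in\mathcal O$, and disjoint sets $U_{e,1},\dots,U_{e,k}\subseteq S^{N_e}$ such that
$$\mu_{e,y}(U_{e,y})>1-\eta,\qquad \sum_{x\in S^{n_e}}\bigl|\mu_{e,y}[x]-\nu_e[x]\bigr|<\eta. \tag{3}$$
The second condition defines a neighborhood of $\nu_e$, so richness ensures that the search succeeds. Note that $\mu_{e,y}(C_e)>1-2\eta$.

Write outcome sequences of length $N_e$ as $xz$ with $|x|=n_e$. Whenever $\varphi_e(e)$ halts with a value $y\in\{1,\dots,k\}$, put into $W_m$ all histories of length $N_e$ such that
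$$x\in C_e,\qquad xz\in U_{e,y},\qquad \mu_{e,y}[x]\,\rho(z\mid x)<a\,\mu_{e,y}[xz].$$
For a true expert, $\rho(z\mid x)$ is the actual conditional probability. Given $x\in C_e$, he therefore produces one of these histories with probability at most $a$. The events $C_e$ are disjoint, so $\operatorname{size}(W_m)\le a$. Thus $(W_m)$ is a scheme. Fix $m$ such that $T_\epsilon$ absorbs $W_m$.

*Step 3: Some answer is neglected.* Fix $e$. Let $H_y$ be the event that the first $N_e$ forecasts are delivered, $x\in C_e$, $xz\in U_{e,y}$, and
$$\mu_{e,y}[x]\,\rho(z\mid x)\ge a\,\mu_{e,y}[xz].$$
Write $\mathbb P_y$ for probability under $\mu_{e,y}$ and the random tape. Define
$$h_y(x)=\min\Bigl\{1,\ \frac1a\sum_{z:\,xz\in U_{e,y}}\mathbb E\,\rho_r(z\mid x)\Bigr\}.$$
By the definition of $H_y$ and by (3),
$$\mathbb P_y(H_y)\le\sum_x\mu_{e,y}[x]h_y(x)\le\eta+\sum_x\nu_e[x]h_y(x).$$
Disjointness of the sets $U_{e,y}$ and (1) give $\sum_yh_y(x)\le1/a$. Averaging over $y$ shows that some $y$ has $\mathbb P_y(H_y)\le\eta+1/(ak)\le2\eta$.

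*Step 4: Computing a neglected answer.* Let $Z$ be the event that the first $N_e$ forecasts are delivered and $T_\epsilon$ does not reject in these periods. Fix a rational $q\in(\alpha-3\eta,\alpha-2\eta)$, independent of $e$. Using $A$, approximate the numbers $\mathbb P_y(Z\setminus H_y)$ from below until one exceeds $q$. By (2) and Step 3, this happens. Let $g(e)$ be the value $y$ found.

For this $y$, (2) gives $\mathbb P_y(Z\cap H_y)<\alpha+\eta-q<4\eta$. Suppose that $y=\varphi_e(e)$. Since $W_m$ is absorbed, the expert can pass only if $x\notin C_e$, or $xz\notin U_{e,y}$, or $Z\cap H_y$ occurs. Hence
$$\Pi(\mu_{e,y})<2\eta+\eta+4\eta<\alpha,$$
contrary to (2). So $g(e)\ne\varphi_e(e)$ for every $e$. By Fact 1, $A$ has PA degree, a contradiction.

Finally, $\Pi=\inf_n\Pi_n$ is upper semicontinuous. Each set $\{\Pi<1/j\}$ is therefore open in the closure of $\mathcal P$, and it is dense there by what was just proved. On the intersection of these sets, $\Pi=0$. □

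**Proof of part (b).** Suppose that $\Pi(T_\epsilon,F,\zeta_n)\ge\alpha>0$ for all $n$, and fix a rational $\eta\in(0,\alpha/4)$. Given $m$, put
$$a=2^{-m},\qquad k=\lceil4/(a\eta)\rceil,\qquad b_e=\lceil(e+2)/\eta\rceil.$$
Partition the dates into consecutive groups $e=0,1,\dots$. Group $e$ consists of $b_e$ consecutive rounds of $k$ dates each. Let $d(e,t,y)$ be the $y$th date of round $t$ in group $e$.

*Step 1: The scheme.* A sequence of forecasts along $0^\infty$ gives date $n$ the weight
$$w(n)=p_0[0]\cdots p_{n-1}[0]\,p_n[1],$$
and $\sum_nw(n)\le1$. For $0\le t\le b_e$, define
$$w_{e,t,y}=\sum_{j=1}^t w\bigl(d(e,j,y)\bigr),\qquad B_{e,t}=2^{-e-1}+\sum_{y=1}^kw_{e,t,y}.$$
Call the date $n=d(e,t,y)$ *light* if
$$w_{e,t,y}\le\frac a2\,B_{e,t-1},$$
and *heavy* otherwise. This is decided by $p_0,\dots,p_n$. Let $W_m$ consist of the histories with outcomes $0^n1$ such that $n=d(e,t,y)$ is light and $y=\varphi_e(e)$.

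For a true expert, $w(n)$ is the probability of $0^n1$. Within group $e$, all dates that lead to rejection have the same $y$. Applying the definition of lightness to the last of them shows that their total weight is at most $(a/2)B_{e,b_e}$. Since $\sum_eB_{e,b_e}\le2$, we get $\operatorname{size}(W_m)\le a$. Fix $m$ such that $T_\epsilon$ absorbs $W_m$.

*Step 2: Most dates are light.* Fix any forecast sequence. As $t$ increases, $B_{e,t}$ rises from $2^{-e-1}$ and stays below $2$. So $B_{e,t}>2B_{e,t-1}$ in at most $e+2\le\eta b_e$ rounds. In every other round, $\sum_yw_{e,t,y}\le2B_{e,t-1}$, so at most $4/a\le\eta k$ dates are heavy. Thus at most a fraction $2\eta$ of the dates in each group are heavy.

Let $H_n$ be the event that $F$ delivers $p_0,\dots,p_n$ along $0^n$ and $n$ is heavy. Let $L_n$ be the event that it delivers them and $n$ is light. Fill in missing forecasts arbitrarily, apply the preceding count to each tape, and take expectations. Every group then contains a date $n$ with $\mathbb P(H_n)\le2\eta$.

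*Step 3: Computing such a date.* The probabilities $D_n=\mathbb P(H_n)+\mathbb P(L_n)$ decrease to a limit $D$. Fix a rational $q\in(D-3\eta,D-2\eta)$. Given $e$, use $A$ to search for a date $n=d(e,t,y)$ with $\mathbb P(L_n)>q$. By Step 2, the search succeeds. Put $g(e)=y$.

For all sufficiently large $e$, this date has $D_n<D+\eta$, and so $\mathbb P(H_n)<4\eta$. If $y=\varphi_e(e)$, absorption gives
$$\Pi(T_\epsilon,F,\zeta_n)\le\mathbb P(H_n)<\alpha,$$
which is impossible. After correcting finitely many values of $g$, Fact 1 shows that $A$ has PA degree, a contradiction. □

### 5.3 Proof of Theorem 2

For a history $\sigma$, let $V(\sigma)$ be the size of the set of histories $\tau$ such that $\sigma\tau$ has an initial segment in $T$. Then $V$ equals $\operatorname{size}(T)$ at the empty history and equals $1$ after a rejection. For every $p\in\Delta_a(S)$,
$$V(\sigma)\ge\sum_sp[s]\,V(\sigma,p,s), \tag{4}$$
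because a rule may begin with $p$ and continue almost optimally after each outcome. For expressible $T$, the function $V$ is lower semicomputable, by the first paragraph of the proof of Lemma 1.

The one-period minimax step below is that of Vovk and Shafer (2005). Choose rationals $\epsilon'\ge\epsilon$ and $\delta'>0$ with $\epsilon'+\delta'\le\epsilon+\delta$, and put $\delta_n=\delta'2^{-n-2}$. Compute a finite $\delta_n$-net $\Gamma_n\subseteq\Delta_a(S)$ of the distributions on $S$. Compute also a finite rational $\delta_n$-net $\Lambda_n$ of the distributions on $\Gamma_n$. Both nets are in the $\ell_1$ norm. A *grid strategy* assigns an element of $\Lambda_n$ to each history of length $n$ whose forecasts come from $\Gamma_0,\dots,\Gamma_{n-1}$.

At such a history $\sigma$, consider the finite zero-sum game in which the minimizer chooses $p\in\Gamma_n$, the maximizer chooses $s$, and the payoff is $V(\sigma,p,s)$. Against a mixed choice of $s$, a nearby $p$ holds the payoff to $V(\sigma)+\delta_n$, by (4). The minimax theorem and rounding give $f(\sigma)\in\Lambda_n$ with
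$$\sum_pf(\sigma)[p]\,V(\sigma,p,s)\le V(\sigma)+2\delta_n\qquad\text{for all }s.$$
Along any fixed outcome sequence, the expectation of $V$ thus stays at most $\epsilon'+\delta'$. So some grid strategy has the following property:

> For every finite outcome sequence $x$, the probability of rejection by the end of $x$ is at most $\epsilon'+\delta'$.

For each $x$, this condition is decidable from the strategy's choices in the first $|x|$ periods. The finite-horizon grid strategies that satisfy it up to their horizon therefore form an infinite decidable tree with computably bounded branching. The oracle $A$ computes a branch. Extend it by a fixed forecast on histories outside the grids. The resulting strategy is rejected with probability at most $\epsilon+\delta$ on each realization, and hence under each law. □

### 5.4 Proof of Theorem 3

**Proof of part (a).** Suppose that $F$ passes with probability at least $\alpha>1-c$ under every member of $\mathcal P$. Choose positive rationals $c'<c$ and $\eta$ with $1-c'+2\eta<\alpha$, and let $L=\lceil1/\eta\rceil$. Given $m$, put
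$$a=2^{-m},\qquad Q=\Bigl\lceil\frac{2L}{a\eta}\Bigr\rceil,\qquad k_\ell=Q^{L-\ell},\qquad t_\ell=\frac a{Lk_\ell}\qquad(0\le\ell\le L).$$
Since $c'<c$, a search finds $N$, laws $\mu^1,\dots,\mu^{k_0}\in\mathcal P$, and disjoint sets $U_i\subseteq S^N$ with $\mu^i(U_i)>c'$.

Let $G(i,\ell)$ be the probability under $\mu^i$ that the first $N$ forecasts are delivered and the first $N$ outcomes $x$ satisfy $x\in U_i$ and $\rho(x)\ge t_\ell\mu^i[x]$. By (1) and disjointness,
$$\sum_iG(i,\ell)\le\frac1{t_\ell}\sum_{x\in S^N}\mathbb E\,\rho_r(x)\le\frac1{t_\ell}. \tag{5}$$
The difference $G(i,\ell)-G(i,\ell+1)$ is the probability of the same event with the condition $t_\ell\mu^i[x]\le\rho(x)<t_{\ell+1}\mu^i[x]$. It is therefore lower semicomputable.

Start with $I_0=\{1,\dots,k_0\}$. Once $I_\ell$ is defined, with $\ell<L$, let $I_{\ell+1}$ consist of the first $k_{\ell+1}$ indices $i\in I_\ell$ that are found to satisfy
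$$G(i,\ell)-G(i,\ell+1)>\eta. \tag{6}$$
If there are too few, $I_{\ell+1}$ remains undefined. Whenever $I_\ell$ becomes defined, with $\ell<L$, put into $W_m$ all histories of length $N$ such that $x\in U_i$ and $\rho(x)<t_\ell\mu^i[x]$ for some $i\in I_\ell$.

Each pair $(i,\ell)$ contributes at most $t_\ell$ to the size, so $\operatorname{size}(W_m)\le\sum_{\ell<L}k_\ell t_\ell=a$. The sets $W_m$ are uniformly c.e. because $F$ has no oracle. Fix $m$ such that $T_\epsilon$ absorbs $W_m$.

Suppose that $I_\ell$ is defined and $\ell<L$. For $i\in I_\ell$, absorption gives $\alpha\le1-c'+G(i,\ell)$, so $G(i,\ell)>2\eta$. By (5), the number of indices with $G(i,\ell+1)>\eta$ is at most
$$\frac1{\eta t_{\ell+1}}=\frac{Lk_{\ell+1}}{a\eta}\le\frac{k_\ell}2.$$
At least $k_\ell/2\ge k_{\ell+1}$ members of $I_\ell$ thus satisfy (6), and $I_{\ell+1}$ is defined.

By induction, $I_L$ is defined. Its single element satisfies (6) for every $\ell<L$. Summing gives $G(i,0)>L\eta\ge1$, which is impossible. □

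**Proof of part (b).** Put $\gamma=\delta/2$.

*Step 1: A reference law.* Let $\tilde\mu_i$ draw the first $i$ outcomes uniformly and then follow the conditional probabilities of $\mu_i$, using the uniform distribution where these are undefined. Then $\mu_i\le|S|^i\tilde\mu_i$. Hence every $\mu_i$ is absolutely continuous with respect to $\nu=\sum_i2^{-i-1}\tilde\mu_i$. For $|x|=n$,
$$\nu[x]=\sum_{i<n}2^{-i-1}\tilde\mu_i[x]+2^{-n}|S|^{-n}$$
is a positive rational number computable from $x$.

*Step 2: Truncating the densities.* There is an $M$ such that
$$\int\min\{d\mu/d\nu,\,M\}\,d\nu\ge1-c-\gamma\qquad\text{for all }\mu\in\mathcal P. \tag{7}$$
Otherwise, for every $M$, some $\mu\in\mathcal P$ gives probability greater than $c+\gamma$ to the event $\{d\mu/d\nu>M\}$, whose $\nu$-probability is at most $1/M$. Approximating in the measure $\mu+\nu$ yields a finite-horizon event $B$ with $\mu(B)>c+\gamma$ and $\nu(B)<2/M$.

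Given $k$, choose such pairs $(\mu^1,B_1),\dots,(\mu^k,B_k)$ in succession. By absolute continuity, $M$ can be taken so large at each stage that $\mu^j(B_i)<\gamma/(2k)$ for $j<i$. The events $U_j=B_j\setminus\bigcup_{i>j}B_i$ are disjoint and satisfy $\mu^j(U_j)>c+\gamma/2$. As $k$ is arbitrary, this contradicts the definition of $c$.

*Step 3: A finite mixture.* The set $K=\{\psi\in L^2(\nu):0\le\psi\le M\}$ is convex and weakly compact. Let $\mathcal H$ be the set of positive rational-valued functions $h$ that depend on finitely many outcomes and satisfy $\int h\,d\nu=1$. It is dense in $L^1(\nu)$ among probability densities.

For $h\in\mathcal H$, forecasting according to the law $h\nu$ is a deterministic computable admissible strategy. Let $R_h$ be the set of realizations on which $T$ rejects it. Then $\int_{R_h}h\,d\nu\le\epsilon$. Define the weakly continuous linear functional
$$\Phi_h(\psi)=\int(\mathbf 1_{R_h}-\epsilon)\,\psi\,d\nu.$$
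Since $\Phi_h(h)\le0$, we have $\Phi_h(\psi)\le\|\psi-(\int\psi\,d\nu)h\|_1$ for $\psi\in K$. So every $\psi\in K$ has $\Phi_h(\psi)<\gamma$ for some $h\in\mathcal H$. By compactness, finitely many functions $h_1,\dots,h_J$ suffice for all of $K$.

The image of $K$ under $(\Phi_{h_1},\dots,\Phi_{h_J})$ is compact, convex, and disjoint from $[\gamma,\infty)^J$. Strict separation gives a probability vector $\lambda$ with
$$\max_{\psi\in K}\sum_j\lambda_j\Phi_{h_j}(\psi)<\gamma.$$
The inequality is strict, so $\lambda$ can be taken rational.

Draw $j$ according to $\lambda$ and forecast according to $h_j\nu$. This is equivalent to a computable admissible strategy: at each history, condition $\lambda$ on the indices consistent with the past forecasts, and use a fixed forecast if the conditioning event has probability zero. For $\mu\in\mathcal P$, put $\psi=\min\{d\mu/d\nu,M\}$. The passing probability is at least
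$$\int\Bigl(1-\sum_j\lambda_j\mathbf 1_{R_{h_j}}\Bigr)\psi\,d\nu>(1-\epsilon)\int\psi\,d\nu-\gamma\ge(1-\epsilon)(1-c)-\delta,$$
where the last inequality uses (7). □

### 5.5 Proof of Proposition 1

Divide time into consecutive windows $j=1,2,\dots$. Window $j$ has length $j$ and starts at $n_j=j(j-1)/2$. Under $\mu_j$, all outcomes in window $j$ are $1$, and the others are fair tosses of $0$ and $1$. These laws form a paradigm.

For a finite set $J$ of windows and $j\in J$, let $U_j$ be the event that $j$ is the only window in $J$ consisting entirely of ones. These events are disjoint, and $\mu_j(U_j)\ge1-\sum_{i\in J}2^{-i}$. Choosing late windows shows that the index is $1$. Let $A$ and $u_0$ be as in Fact 2.

Fix $\beta$ and a test as in the statement, and take $V$ from Section 5.3. For a binary string $x$, let $v(x)$ be the value of $V$ at the history with outcomes $x$ and fair-coin forecasts. By (4), $v$ is a nonnegative supermartingale for the fair coin, with initial value at most $\beta^4$. Let $E$ be the c.e. set of strings having an initial segment at which $v>\beta^2$. By Ville's maximal inequality, fair tosses ever enter $E$ with probability at most $\beta^2$.

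For $0\le\ell\le j$, let $\gamma(j,\ell)$ be the fraction of strings $x\in\{0,1\}^{n_j}$ with $x1^\ell\in E$. Put
$$b(j)=\max\{2^{-\ell}:0\le\ell\le j,\ \gamma(j,\ell)>\beta+\beta^2\},$$
with the maximum of the empty set equal to zero. This function is lower semicomputable. If $b(j)=2^{-\ell}$, a fraction at least $\beta$ of the strings $x$ have $x\notin E$ and $x1^\ell\in E$. Fair tosses then first enter $E$ during window $j$ with probability at least $\beta b(j)$. Summing over $j$ gives $\sum_jb(j)\le\beta$.

By Fact 2, an integer multiple of $u_0$ exceeds $b$. Replace finitely many of its values by rationals slightly above those of $b$. This gives an $A$-computable rational function $u>b$ with $\sum_ju(j)\le2\beta$. Define the integer $\ell(j)$ by $u(j)\le2^{-\ell(j)}<2u(j)$.

Say that window $j$ is *triggered* if $\ell(j)<j$ and its first $\ell(j)$ outcomes are ones. The strategy forecasts a fair coin, except that it predicts $1$ with certainty in the remainder of a triggered window. It is computable from $A$.

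Under $\mu_j$, some other window is triggered with probability at most $\sum_i2^{-\ell(i)}\le4\beta$. Outside that event, the strategy agrees with the one that ignores all other windows. Put $\ell=\min\{\ell(j),j\}$. The latter strategy forecasts a fair coin for $n_j+\ell$ periods and is truthful thereafter. Since $2^{-\ell}>b(j)$, we have $\gamma(j,\ell)\le\beta+\beta^2$. Its rejection probability is therefore at most
$$2^{-n_j}\sum_{x\in\{0,1\}^{n_j}}v(x1^\ell)\le\gamma(j,\ell)+\beta^2<3\beta.$$
The original strategy is rejected with probability at most $7\beta$. □

## References

Belot, Gordon (2013), "Failure of calibration is typical." *Statistics & Probability Letters*, 83, 2316–2318.

Day, Adam R. and Joseph S. Miller (2013), "Randomness for non-computable measures." *Transactions of the American Mathematical Society*, 365, 3575–3591.

Dekel, Eddie and Yossi Feinberg (2006), "Non-Bayesian testing of a stochastic prediction." *Review of Economic Studies*, 73, 893–906.

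Downey, Rodney G. and Denis R. Hirschfeldt (2010), *Algorithmic Randomness and Complexity*. Springer, New York.

Fortnow, Lance and Rakesh V. Vohra (2009), "The complexity of forecast testing." *Econometrica*, 77, 93–105.

Gács, Peter (2005), "Uniform test of algorithmic randomness over a general space." *Theoretical Computer Science*, 341, 91–137.

Greenberg, Noam, Joseph S. Miller, and André Nies (2021), "Highness properties close to PA completeness." *Israel Journal of Mathematics*, 244, 419–465. Theorem numbers refer to arXiv:1912.03016.

Hu, Tai Wei and Eran Shmaya (2013), "Expressible inspections." *Theoretical Economics*, 8, 263–280.

Jockusch, Carl G., Jr. (1989), "Degrees of functions with no fixed points." In *Logic, Methodology and Philosophy of Science VIII*, 191–201. North-Holland, Amsterdam.

Jockusch, Carl G., Jr. and Robert I. Soare (1972), "$\Pi^0_1$ classes and degrees of theories." *Transactions of the American Mathematical Society*, 173, 33–56.

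Kjos-Hanssen, Bjørn, Wolfgang Merkle, and Frank Stephan (2011), "Kolmogorov complexity and the recursion theorem." *Transactions of the American Mathematical Society*, 363, 5465–5480.

Olszewski, Wojciech and Alvaro Sandroni (2008), "Manipulability of future-independent tests." *Econometrica*, 76, 1437–1466.

Olszewski, Wojciech and Alvaro Sandroni (2009), "A nonmanipulable test." *The Annals of Statistics*, 37, 1013–1039.

Pomatto, Luciano (2021), "Testable forecasts." *Theoretical Economics*, 16, 129–160.

Sandroni, Alvaro (2003), "The reproducible properties of correct forecasts." *International Journal of Game Theory*, 32, 151–159.

Sandroni, Alvaro and Eran Shmaya (2014), "A prequential test for exchangeable theories." *Journal of Dynamics and Games*, 1, 497–505.

Shmaya, Eran (2008), "Many inspections are manipulable." *Theoretical Economics*, 3, 367–382.

Vovk, Vladimir and Glenn Shafer (2005), "Good randomized sequential probability forecasting is always possible." *Journal of the Royal Statistical Society, Series B*, 67, 747–763.

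Vovk, Vladimir and Alexander Shen (2010), "Prequential randomness and probability." *Theoretical Computer Science*, 411, 2632–2646.

V'yugin, Vladimir V. (2008), "On sequences with non-learnable subsequences." arXiv:0806.4341.
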